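\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nit}{N_{\mathrm{it}}}
\newcommand{\Nalg}{N_{\mathrm{alg}}}

\begin{document}

\title{The Computational Threshold of Exact Recovery in the Degree-Corrected Hypergraph Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the degree sequence of a hypergraph governs the complexity of recovering its communities exactly. For the degree-corrected hypergraph stochastic block model, with unknown degrees and no rank condition, we give an explicit formula for the number of hyperedges that efficient algorithms need. A polynomial-time algorithm attains it up to logarithmic factors, unless a few nodes have far larger degree than all the others. Below it, low-degree polynomials fail, and for parity affinities every polynomial-time algorithm fails under the noisy XOR conjecture. Heterogeneity can make recovery much easier. For an affinity of order $r$, equal degrees require $n^{r/2+o(1)}$ hyperedges. With power-law degrees of exponent less than $2+1/(r-1)$, our algorithm reaches the information-theoretic threshold, which has order $n\log n$, with its sharp constant.
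\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} stochastic block model~\cite{holland} is the standard setting in which to ask when the communities of a network can be found. Two features of real data are missing from it: degrees vary widely, and an interaction may involve more than two nodes. Degree correction~\cite{karrer} supplies the first, and the degree-corrected hypergraph stochastic block model (DCHSBM)~\cite{chodrow} supplies both. An estimator achieves \emph{exact recovery}, or is \emph{strongly consistent}, if it outputs the true partition with probability tending to one.

Deng, Xu and Ying~\cite{deng} proved that spectral clustering is strongly consistent in the sparse DCHSBM. They project the hypergraph onto a weighted graph and assume that the resulting block matrix has full rank. Their sufficient condition deteriorates with the ratio of the largest to the smallest degree parameter. They asked whether the rank condition can be relaxed and whether the theoretical limit can be reached, and they suggested tensor methods because projection loses information.

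These issues are linked. When projection erases the communities, recovery resembles solving noisy parity equations in $r\geqslant3$ variables. With equal degrees this is believed to take about $n^{r/2}$ hyperedges in polynomial time, although $O(n\log n)$ determine the answer. With unequal degrees one can classify the hubs first and use them to reach the remaining nodes. We determine how much this helps for a general degree sequence.

\subsection{Main contributions}

Let $p_1\geqslant\dots\geqslant p_n$ be the degree parameters, scaled to sum to one, and let node $i$ have expected hyperdegree about $Np_i$. The affinity function has an \emph{order} $r\geqslant2$ (Definition~\ref{def:order}). Put
\[
H_s=\sum_{i\leqslant s}p_i,\qquad R_s=\Big(\sum_{i>s}p_i^2\Big)^{1/2},\qquad \bar s=\min\{s:H_s>1/2\},
\]
and
\begin{equation}\label{eq:nalg}
\Nalg=\max_{0\leqslant s<\bar s}\ \frac{1}{R_s^2\,(H_s+R_s)^{r-2}}.
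\end{equation}
Let $\Nit$ be the information-theoretic threshold, which we identify in~\eqref{eq:nit}. Our results locate the computational threshold at $\max\{\Nit,\Nalg\}$.

\begin{itemize}
\item A polynomial-time algorithm that is not given $p$ achieves exact recovery when $N\geqslant(1+\epsilon)\Nit$ and $N\geqslant\rho^r\Nalg\log^{r+5}n$, where $\rho=p_1/p_{\lceil\log n\rceil}$. If $r=2$, the second condition is unnecessary. This covers every model whose projected block matrix has distinct rows (Theorem~\ref{thm:main}).
\item For every affinity of order $r\geqslant3$, low-degree polynomials fail below $\Nalg$ (Theorem~\ref{thm:ld}). For parity affinities, recovery at $N\leqslant n^{-\epsilon}\Nalg$ is at least as hard as the usual, uniform, noisy XOR problem (Theorem~\ref{thm:xor}).
\item Under a power law with exponent $\beta$ and for $r\geqslant3$, there is a transition at $\beta=2+1/(r-1)$. For smaller $\beta$ the algorithm reaches $(1+\epsilon)\Nit$. For larger $\beta$ the ratio $\Nalg/\Nit$ is a positive power of $n$, which we compute (Corollary~\ref{cor:pl}).
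\end{itemize}

\subsection{Related Work}

Without degree correction, the exact recovery threshold is given by a Chernoff--Hellinger divergence. This is due to Abbe and Sandon~\cite{as} for graphs, to Zhang and Tan~\cite{zt} for uniform hypergraphs whose projected block matrix has distinct rows, and to Dumitriu and Wang~\cite{dw} for non-uniform hypergraphs. Our $\Nit$ is the natural weighted version, and our final likelihood step follows these papers. For degree-corrected graphs, Gao et al.~\cite{gao} found minimax error rates, and Arts~\cite{arts} gave a sufficient condition for exact recovery by maximum profile likelihood under a full-rank assumption. Ke, Shi and Xia~\cite{ke} analyzed a tensor method for degree-corrected hypergraphs. These works do not determine how degrees affect computational hardness.

For Boolean planted constraint satisfaction with uniformly sampled variables, Feldman, Perkins and Vempala~\cite{fpv1,fpv2} established the scale $n^{r/2}$ by an unfolding algorithm and statistical query lower bounds. Guruswami et al.~\cite{ghkm} reached the scale $n^{k/2}$ for semirandom instances of arity $k$. Our order extends the distribution complexity of~\cite{fpv1} to several communities, in the spirit of the leap complexity of~\cite{leap}. The new object here is the functional~\eqref{eq:nalg}.

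The closest precedent for our power-law exponents is in random $k$-SAT. Friedrich et al.~\cite{fried} showed that, for $\beta<2+1/(k-1)$, formulas of constant density contain small contradictions. For larger $\beta$, Bl\"asius et al.~\cite{blas} proved resolution lower bounds in which the exponent $k(\beta-2)/(\beta-1)$ appears. A refutation can stop at the hubs, whereas recovery must reach every node. This is why~\eqref{eq:nalg} is a maximum over all scales; see Corollary~\ref{cor:two}.

We borrow several tools. Spreading outward from hubs is familiar from bootstrap percolation~\cite{amini}. The use of Grothendieck's inequality for sparse networks comes from Gu\'edon and Vershynin~\cite{gv}. The cumulant method is due to Schramm and Wein~\cite{sw}; see~\cite{fs} for recent low-degree results on planted hypergraphs. Changes of arity and repeated indices in XOR reductions are studied by Bresler and Harbuzova~\cite{bh}.

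\subsection{Paper Organization}

Section~\ref{sec:pre} defines the model, the order and the algorithms. Section~\ref{sec:main} states the theorems and proves the first of them from lemmas. Section~\ref{sec:cases} treats two families of degree sequences, and Section~\ref{sec:con} lists what remains open. The appendices contain all other proofs.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and call $p(U)=\sum_{i\in U}p_i$ the \emph{mass} of $U$. For $e=(i_1,\dots,i_m)$ let $p_e=\prod_lp_{i_l}$ and $g_e=(g_{i_1},\dots,g_{i_m})$. For a matrix $X$, $\|X\|_F$ is the Frobenius norm and $\|X\|_{\infty\to1}$ is the maximum of $v^TXw$ over sign vectors. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. The abbreviation w.h.p.\ means with probability $1-o(1)$. Classifications are compared up to renaming of classes.

\section{Preliminaries}\label{sec:pre}

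\subsection{The Model}

Let $\pi$ be a positive probability vector on $[K]$, with $K\geqslant2$. Let $\mathcal M\subseteq\{2,\dots,M\}$ be the set of hyperedge sizes, and let $\Phi_m:[K]^m\to(0,\infty)$ be symmetric for each $m\in\mathcal M$.

\begin{definition}[DCHSBM]
The labels $g_1,\dots,g_n$ are independent with law $\pi$. Given $g$, each tuple $e\in[n]^m$ with $m\in\mathcal M$ occurs $Y_e$ times, where the $Y_e$ are independent Poisson variables with means $Np_e\Phi_m(g_e)$. We write $V_a=\{i:g_i=a\}$.
\end{definition}

As in~\cite{deng}, a hyperedge may repeat a node. Observing unordered hyperedges is equivalent, since they can be ordered at random. We use Poisson counts, as in~\cite{karrer,chodrow}, because heavy tails can push the means above one.

A \emph{type} is a tuple $\zeta=(m,b_2,\dots,b_m)$ with $m\in\mathcal M$ and $b_l\in[K]$. The \emph{profile} of community $a$ is
\[
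\mu_a(\zeta)=m\,\Phi_m(a,b_2,\dots,b_m)\,\pi_{b_2}\cdots\pi_{b_m}.
\]

\subsection{The Order of an Affinity}

Let $\Pi$ be a partition of $[K]$, and let $\Pi(a)$ be the block containing $a$. A \emph{$k$-marginal of $\Phi_m$ over $\Pi$} is a function
\begin{equation}\label{eq:marg}
F(a_1,\dots,a_k)=\sum_{b_{k+1}\in B_{k+1}}\cdots\sum_{b_m\in B_m}\Phi_m(a_1,\dots,a_k,b_{k+1},\dots,b_m)\prod_{l>k}\pi_{b_l},
\end{equation}
where $B_{k+1},\dots,B_m$ are blocks of $\Pi$.

\begin{definition}[Order]\label{def:order}
A partition $\Pi$ is \emph{$j$-stable} if, for every $m\in\mathcal M$, every $\min\{j,m\}$-marginal of $\Phi_m$ over $\Pi$ depends on its arguments only through their blocks. The \emph{order} $r$ is the least $j\geqslant2$ for which the partition into singletons is the only $j$-stable partition.
\end{definition}

Stability says that, once the blocks of all nodes are known, no $j$ positions of a hyperedge reveal anything further. If the profiles are distinct, then $r\leqslant M$.

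Up to scaling, the limit of the projected block matrix of~\cite{deng} has $(a,b)$ entry $\sum_mm\,\E\Phi_m(a,b,g_3,\dots,g_m)$. Two communities in one block of a $2$-stable partition give equal rows of this matrix. Hence distinct rows imply $r=2$. The basic example of order $r\geqslant3$ is the \emph{parity affinity}. It has uniform labels in $\{\pm1\}$, $\mathcal M=\{r\}$, and
\begin{equation}\label{eq:par}
\Phi_r(a_1,\dots,a_r)=(1+\vartheta a_1\cdots a_r)/r,\qquad0<\vartheta<1.
\end{equation}

For a positive symmetric function $F$ on $[K]^k$, write $a\sim_Fb$ if the slices $F(a,\cdot)$ and $F(b,\cdot)$ are proportional. Let $\mu_a^\Pi$ be the image of $\mu_a$ when each $b_l$ is replaced by $\Pi(b_l)$.

\begin{lemma}\label{lem:refine}
If $\Pi$ is not $r$-stable, then some block contains $a,b$ such that either $\mu_a^\Pi\neq\mu_b^\Pi$, or $a\not\sim_Fb$ for a $\min\{r,m\}$-marginal $F$ of some $\Phi_m$ over $\Pi$.
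\end{lemma}

\subsection{The Algorithms}

Put $x_s=sp_s$ and $y_s=sp_s^2$, so that $y_s\leqslant x_s^2\leqslant1$. By discarding hyperedges at random, we can give each of the first $s$ nodes weight $p_s$. About $Nx_s^r$ of the observed $r$-tuples then lie within these nodes. Unfolding classifies them when this number is much larger than $s^{r/2}$, that is, when $Ny_s^{r/2}$ is large. Afterwards, the tuples with $r-2$ entries among these nodes form an edge-tagged graph on the first $s'$ nodes, of degree about $Nx_s^{r-2}y_{s'}$. If this is large, we can classify the first $s'$ nodes and repeat.

\begin{definition}[Ladder]
A \emph{ladder} is a sequence $s_0,\dots,s_T\in[n]$ with $0\leqslant T\leqslant n$. Its \emph{margin} is
\begin{equation}\label{eq:margin}
\min\Big\{\min_ts_t,\ \ \frac{Ny_{s_0}^{r/2}}{(T+1)^5},\ \ \min_{1\leqslant t\leqslant T}\frac{Nx_{s_{t-1}}^{r-2}y_{s_t}}{(T+1-t)^5},\ \ Np_{\bar s}\,x_{s_T}^{r-1}\Big\}.
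\end{equation}
Let $\omega$ be the largest margin of any ladder.
\end{definition}

The algorithms are outlined below and specified fully in the proofs. Their tuning constants may depend on the fixed parameters of the model and on $\epsilon$. They are given neither $p$ nor $N$.

\begin{algorithm}[H]
\caption{Classification along a ladder}\label{alg:ladder}
\begin{algorithmic}[1]
\Require A sample of $k$-tuples, $2\leqslant k\leqslant r$, and estimates $\hat p,\hat N$.
\State Find a ladder of largest estimated margin and its node sets $S_0,\dots,S_T$.
\State Classify $S_0$ by unfolding the tuples inside it.
\State For $t=1,\dots,T$, classify $S_t$ from tuples with two entries in $S_t$ and the rest in $S_{t-1}$.
\State Classify the set $U$ of nodes that share many tuples with $S_T$.
\State Classify the nodes of $[n]$ from the tuples that they share with $U$.
\end{algorithmic}
\end{algorithm}

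\begin{algorithm}[H]
\caption{Exact recovery}\label{alg:main}
\begin{algorithmic}[1]
\Require The hypergraph.
\State Estimate $p$ and $N$ from degrees, and start with the one-block partition.
\State Repeat $K-1$ times: run Algorithm~\ref{alg:ladder} on each marginal over the current partition, cluster the empirical profiles, and take the common refinement.
\State Estimate the profiles and give each node its most likely label.
\end{algorithmic}
\end{algorithm}

\section{Thresholds for Exact Recovery}\label{sec:main}

\subsection{The Main Result}

The following assumptions are in force throughout.

\begin{assumption}
$K$, $\mathcal M$, $\pi$ and $\Phi$ do not depend on $n$.
\end{assumption}

\begin{assumption}\label{as:prof}
The profiles $\mu_1,\dots,\mu_K$ are distinct probability vectors.
\end{assumption}

Distinctness is necessary for identifiability. The normalization says that node $i$ has expected hyperdegree $(1+o(1))Np_i$ whatever its label. Thus all variation in degree is carried by $p$, independently of the communities.

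\begin{assumption}\label{as:deg}
$p_1\to0$, $N\leqslant n^{O(1)}$, and $Np_n\geqslant c_0\log n$ for some constant $c_0>0$.
\end{assumption}

The ratio $p_1/p_n$ may be any power of $n$. Define $D>0$ and $\Nit$ by
\begin{equation}\label{eq:nit}
D=\min_{a\neq b}\max_{0\leqslant\lambda\leqslant1}\Big(1-\sum_\zeta\mu_a(\zeta)^{1-\lambda}\mu_b(\zeta)^\lambda\Big),\qquad\sum_{i=1}^n\exp(-D\Nit p_i)=1.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $N\leqslant(1-\epsilon)\Nit$, every estimator achieves exact recovery with probability $o(1)$, even if it is given $p$. If $N\geqslant(1+\epsilon)\Nit$, some estimator that is not given $p$ achieves it w.h.p.
\item[(ii)] Algorithm~\ref{alg:main} runs in polynomial time. It achieves exact recovery w.h.p.\ if $N\geqslant(1+\epsilon)\Nit$ and $\omega\to\infty$. The condition $\omega\to\infty$ always holds when $r=2$. For every $r$ it holds when
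\begin{equation}\label{eq:suff}
N\geqslant\rho^r\Nalg\log^{r+5}n,\qquad\rho=p_1/p_{\lceil\log n\rceil}.
\end{equation}
\end{itemize}
\end{theorem}

The ratio $\rho$ involves only the $\lceil\log n\rceil$ largest degrees. It is $O(\log n)$ for every power law with exponent $\beta>2$. The next two results show that $\Nalg$ is a barrier.

\begin{theorem}\label{thm:ld}
Let $r\geqslant3$, and let $\Pi$ be an $(r-1)$-stable partition other than the partition into singletons. Suppose that $\Delta\geqslant1$ and $\Delta^{2M+4}N=o(\Nalg)$. There is a set $\mathcal L$ of mass at least $1/4$ with the following property. Draw distinct $u,v\in\mathcal L$ with probability proportional to $p_up_v$. Then, for any polynomials $f_{uv}$ of degree at most $\Delta$,
\[
\E\big(f_{uv}(Y)-\mathbbm1_{\{g_u=g_v\}}\big)^2\geqslant\E\,\mathrm{Var}\big(\mathbbm1_{\{g_1=g_2\}}\mid\Pi(g_1),\Pi(g_2)\big)-o(1).
\]
\end{theorem}

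The first term on the right is a positive constant. It is the error made by someone who knows only the $\Pi$-blocks of the two nodes. When $N\leqslant n^{-\epsilon}\Nalg$, the theorem covers degrees up to a positive power of $n$.

In the \emph{noisy $k$-XOR problem}, a secret $z\in\{\pm1\}^{n_0}$ is observed through independent samples $(j_1,\dots,j_k;\ \varepsilon z_{j_1}\cdots z_{j_k})$. The indices are independent and uniform in $[n_0]$, so they may repeat, and $\varepsilon$ is an independent sign of mean $\vartheta$. The noisy XOR conjecture asserts that, for fixed $k\geqslant3$, $\vartheta\in(0,1)$ and $\delta>0$, no polynomial-time algorithm finds $\pm z$ w.h.p.\ from $n_0^{k/2-\delta}$ samples. See~\cite{bh} for the conjecture and its sampling variants.

\begin{theorem}\label{thm:xor}
Consider the parity affinity~\eqref{eq:par} and any sequence $(p,N)$ with $N\leqslant n^{-\epsilon}\Nalg$, where $\epsilon>0$ is fixed. Suppose that a polynomial-time algorithm achieves exact recovery w.h.p. Then, for some even $k$, a polynomial-time algorithm with access to the sequence $(p,N)$ solves noisy $k$-XOR w.h.p.\ from $n_0^{k/2-1}$ samples.
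\end{theorem}

Under the conjecture, therefore, the parity model has polynomial-time threshold $n^{o(1)}\max\{\Nit,\Nalg\}$ for every efficiently computable degree sequence with $\rho=n^{o(1)}$. Table~\ref{tab} places the results among earlier ones.

\begin{table}[h]
\caption{Results on exact recovery}\label{tab}
\centering
\begin{tabular}{c|cccc}
\hline\hline
Paper&Degree parameters&Affinity&Efficient guarantee&Hardness\\\hline
\cite{deng}&Unequal&Full rank&Worsens with heterogeneity&--\\
\cite{zt}&Equal&Distinct rows&Sharp constant&--\\
\cite{fpv1,fpv2}&Equal&Boolean, any order&$O(n^{r/2}\log n)$&Statistical queries\\
This paper&Unequal&$r=2$&Sharp constant&No gap\\
This paper&Unequal&Any order&$(1+\epsilon)\Nit$ and \eqref{eq:suff}&Low degree; noisy XOR\\\hline
\end{tabular}
\end{table}

\subsection{Proof of the main result}

We first construct ladders, then classify all but $o(1)$ of the mass, and finally correct the remaining nodes.

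\begin{lemma}\label{lem:ladder}
(i) For each fixed $j\geqslant1$ there is $s=s(n)\to\infty$ with $N\min\{p_s,p_{\bar s}\}x_s^j\to\infty$. In particular, $\omega\to\infty$ if $r=2$.
(ii) Condition~\eqref{eq:suff} implies $\omega\to\infty$.
\end{lemma}

Let $L_n\to\infty$ sufficiently slowly. W.h.p.\ the labels satisfy, for all $a$,
\begin{equation}\label{eq:bal}
\max_s\big|p([s]\cap V_a)-\pi_aH_s\big|\leqslant p_1^{1/4},\qquad|[s]\cap V_a|\geqslant\pi_as/2\quad\text{for all }s\geqslant L_n.
\end{equation}
The first bound follows from Kolmogorov's maximal inequality and $\sum_ip_i^2\leqslant p_1$. The second follows from Hoeffding's inequality and a union bound. In analyzing the algorithms we fix such labels. Splitting the hyperedges at random then produces independent Poisson samples. Every step uses a fresh sample, and we condition on the earlier steps.

Take a sample containing a constant fraction of the hyperedges. Let $\hat d_i$ be $\log n$ plus the number of its hyperedges with first entry $i$. This number is Poisson with mean $\Theta(Np_i)$. Poisson tail bounds and $Np_n\geqslant c_0\log n$ give $\hat d_i=\Theta(Np_i)$ for all $i$, w.h.p. Hence $\hat N=\sum_i\hat d_i$ and $\hat p_i=\hat d_i/\hat N$ satisfy
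\begin{equation}\label{eq:deg}
\hat N/N\in[1/C_1,C_1],\qquad\hat p_i/p_i\in[1/C_1,C_1]\quad\text{for all }i,
\end{equation}
with a constant $C_1\geqslant2$. No better accuracy will be needed. We assume~\eqref{eq:bal} and~\eqref{eq:deg} in the next two statements.

Let $\mathcal Z$ be a finite set of tags and $\sim$ an equivalence relation on $[K]$. A compact set $\mathcal G$ of positive functions on $[K]^j\times\mathcal Z$ \emph{separates} $\sim$ if, for each $G\in\mathcal G$, the slices $G(a,\cdot)$ and $G(b,\cdot)$ are proportional exactly when $a\sim b$.

\begin{lemma}[Clustering profiles]\label{lem:vote}
Let $\mathcal G$ separate $\sim$, with $j=1$. There is $\delta>0$ such that the following holds for every $G'$ within uniform distance $\delta$ of $\mathcal G$. Suppose that we observe independent Poisson counts with means $\Lambda p_iG'(g_i,\zeta)$, for $i\in[n]$ and $\zeta\in\mathcal Z$. Suppose also that $\Lambda p_s\geqslant\nu$ for a known $\nu\to\infty$ and an index $s$ with $H_s\geqslant c$. Then in polynomial time we can find a set $U$ with $p([s]\setminus U)=o(1)$, and the $\sim$-classes of its nodes up to mass $o(1)$, w.h.p.
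\end{lemma}

\begin{theorem}\label{thm:climb}
Fix $2\leqslant k\leqslant r$, $\eta>0$ and a positive symmetric function $F$ on $[K]^k$. Suppose that we observe independent Poisson counts with means $\eta Np_eF'(g_e)$, $e\in[n]^k$, where $F'=F+o(1)$. If $\omega\to\infty$, then Algorithm~\ref{alg:ladder} finds the $\sim_F$-classes of the nodes up to mass $o(1)$, w.h.p.\ and in polynomial time. With unrestricted running time, they can be found to this accuracy without any condition on $\omega$.
\end{theorem}

\emph{\textbf{Proof of Theorem~\ref{thm:main}}}: We prove the positive statements first. Set aside a fraction $\epsilon/4$ of the hyperedges and divide it into $K+1$ samples, each a fraction $\eta$ of the whole. The first is used for~\eqref{eq:deg}.

\emph{Refinement.} Suppose that the blocks $\Pi(g_i)$ are known up to mass $o(1)$. This is true initially for the one-block partition. Take a fresh sample. For $m\in\mathcal M$ put $k=\min\{r,m\}$ and choose blocks $B_{k+1},\dots,B_m$. Keep the hyperedges of size $m$ whose last $m-k$ entries have these estimated blocks, and delete those entries. By~\eqref{eq:bal}, the resulting counts have means $\eta Np_eF'(g_e)$, where $F'=F+o(1)$ and $F$ is the marginal~\eqref{eq:marg}. Theorem~\ref{thm:climb} finds the $\sim_F$-classes. Only finitely many functions $F$ can arise, so one choice of tuning constants serves for all.

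Next count the hyperedges with first entry $i$ by their size $m$ and the estimated blocks of their other entries. The means are $\eta Np_i(\mu^\Pi_{g_i}(\zeta)/m+o(1))$. The $\mu_a^\Pi$ are probability vectors, so they are proportional only when equal. Lemma~\ref{lem:vote} with $s=n$ therefore classifies the nodes by $\mu^\Pi_{g_i}$.

Take the common refinement of these classifications and the current one. Up to mass $o(1)$ it is induced by a refinement $\Pi'$ of $\Pi$. Its genuine cells have mass at least $\min_a\pi_a-o(1)$, and its other cells have mass $o(1)$. We recognize the latter by~\eqref{eq:deg} and merge them into a genuine cell. By Lemma~\ref{lem:refine} and the definition of $r$, we have $\Pi'\neq\Pi$ unless $\Pi$ consists of singletons. After $K-1$ rounds the labels are known up to mass $o(1)$.

\emph{The last step.} In the last small sample, the number of hyperedges with estimated labels $(a,b_2,\dots,b_m)$ is w.h.p.\ $\eta N(\pi_a\mu_a(\zeta)/m+o(1))$. Multiplying by $m$ and normalizing gives $\hat\mu_a=\mu_a+o(1)$.

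In the main sample, let $Z_i(\zeta)$ count the hyperedges that contain $i$ exactly once and whose other entries, in order, have estimated type $\zeta$. For fixed $i$ these are independent Poisson variables with means $(1-\epsilon/4+o(1))Np_i\mu_{g_i}(\zeta)$, uniformly in $i$. Output the label $a$ that maximizes $\sum_\zeta Z_i(\zeta)\log\hat\mu_a(\zeta)$. If $g_i=a$, then for each $\lambda\in[0,1]$ the probability that $b$ scores at least as high is at most
\[
\E\prod_\zeta\Big(\frac{\hat\mu_b(\zeta)}{\hat\mu_a(\zeta)}\Big)^{\lambda Z_i(\zeta)}=\exp\Big[-(1-\epsilon/4)Np_i\Big(1-\sum_\zeta\mu_a(\zeta)^{1-\lambda}\mu_b(\zeta)^\lambda+o(1)\Big)\Big].
\]
Choose the best $\lambda$. Since $(1-\epsilon/4)N\geqslant\Nit+\epsilon N/4$, the bound is at most $n^{-c}\exp(-D\Nit p_i)$. By~\eqref{eq:nit}, its sum over $i$ and $b$ is at most $Kn^{-c}$. With Lemma~\ref{lem:ladder}, this proves (ii). With the last sentence of Theorem~\ref{thm:climb}, it proves the positive half of (i).

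\emph{The converse.} Let $N\leqslant(1-\epsilon)\Nit$, and let the labels be random again. Let $U$ consist of the last $\lceil n/\log n\rceil$ nodes. Then $p(U)=o(1)$ and $\sum_{i\in U}\exp(-D\Nit p_i)\geqslant1/\log n$. It follows that
\begin{equation}\label{eq:div}
\sum_{i\in U}\exp\big(-(1+\epsilon/2)DNp_i\big)\geqslant n^c/\log n\to\infty.
\end{equation}
Condition on labels outside $U$ that satisfy $p(V_a\setminus U)=\pi_a+o(1)$ for all $a$. For $i\in U$, let $Z_i(\zeta)$ now count the hyperedges that have exactly one entry in $U$, equal to $i$, and whose other entries have true type $\zeta$. The pairs $(g_i,Z_i)$ are independent. Given $g_i$, the $Z_i(\zeta)$ are independent Poisson variables with means $(1+o(1))Np_i\mu_{g_i}(\zeta)$.

Let $a,b$ attain the minimum in~\eqref{eq:nit}. The function $\psi(\lambda)=\sum_\zeta\mu_a(\zeta)^{1-\lambda}\mu_b(\zeta)^\lambda$ is strictly convex and has minimum $1-D$ inside $(0,1)$. Fix $\lambda$ slightly to the right of the minimizer, so that $0<\lambda\psi'(\lambda)<\epsilon D/4$. Let $E_i$ be the event that $g_i=a$ and $Z_i(\zeta)=\lfloor Np_i\mu_a(\zeta)^{1-\lambda}\mu_b(\zeta)^\lambda\rfloor$ for all $\zeta$. Stirling's formula gives
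\[
\mathbb P(E_i)=\exp\big[-Np_i\big(1-\psi(\lambda)+\lambda\psi'(\lambda)+o(1)\big)\big]\geqslant\exp\big(-(1+\epsilon/2)DNp_i\big).
\]
By~\eqref{eq:div}, some $E_i$ occurs w.h.p.

Given all labels, the number of other hyperedges containing $i\in U$ is Poisson with mean $o(Np_i)$. For any fixed $\xi>0$ it exceeds $\xi Np_i$ with probability at most $n^{-2}$, for large $n$. Also, the total intensity of the hyperedges containing $i$ is $(1+o(1))Np_i$ whatever the label of $i$. So w.h.p., for a node where $E_i$ occurs, changing $g_i$ to $b$ raises the logarithm of the posterior by at least $(\psi'(\lambda)-C\xi-o(1))Np_i$. For small $\xi$ this tends to infinity. The posterior probability of the true labeling is thus w.h.p.\ at most some $\delta_n\to0$. An output partition corresponds to at most $K!$ labelings, so its success probability is at most $K!\,\delta_n+o(1)$. $\hfill\blacksquare$

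\section{Two Families of Degree Sequences}\label{sec:cases}

\subsection{The Power-Law Case}

\begin{corollary}\label{cor:pl}
Let $p_i\propto i^{-1/(\beta-1)}$ with $\beta>2$. Then
\[
\Nit=(1+o(1))\frac{\beta-1}{\beta-2}\cdot\frac{n\log n}{D},\qquad
\frac{\log\Nalg}{\log n}\to
\begin{cases}
1,&\beta\leqslant2+\frac1{r-1},\\[2pt]
r\,\frac{\beta-2}{\beta-1},&2+\frac1{r-1}\leqslant\beta\leqslant3,\\[2pt]
r/2,&\beta\geqslant3.
\end{cases}
\]
\begin{itemize}
\item[(i)] If $\beta<2+1/(r-1)$, Algorithm~\ref{alg:main} succeeds w.h.p.\ whenever $N\geqslant(1+\epsilon)\Nit$.
\item[(ii)] If $r\geqslant3$ and $\beta>2+1/(r-1)$, it succeeds w.h.p.\ when $N\geqslant n^\epsilon\Nalg$. The range $(1+\epsilon)\Nit\leqslant N\leqslant n^{-\epsilon}\Nalg$ is nonempty for small $\epsilon$. In that range recovery is possible, but Theorem~\ref{thm:ld} applies, as does Theorem~\ref{thm:xor} for parity.
\end{itemize}
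\end{corollary}

Since $r\leqslant M$, a power law with $\beta<2+1/(M-1)$ removes the statistical--computational gap for all affinities at once. For $3$-uniform hypergraphs the condition is $\beta<5/2$.

\subsection{The Two-Level Case}

The term $s=0$ of~\eqref{eq:nalg} is $R_0^{-r}$, which is the equal-degree threshold for $1/\sum_ip_i^2$ nodes. This effective number of nodes does not determine the answer.

\begin{corollary}\label{cor:two}
Let $\sigma,\gamma>0$ with $\sigma+2\gamma<1$. Suppose that $\lceil n^\sigma\rceil$ hubs share mass $n^{-\gamma}$ equally, and that the other nodes share the rest equally. Then $\rho=1$ and
\[
\Nalg=\Theta\big(n^{r(\sigma+2\gamma)/2}+n^{1+(r-2)\gamma}\big).
\]
\end{corollary}

For $r=3$ and $\sigma=\gamma=1/4$, the first term is $n^{9/8}$, but the threshold is $n^{5/4}$. Here the obstacle is the passage from the hubs to the other nodes. The hubs meet a vanishing fraction of the hyperedges and still lower the threshold from $n^{3/2}$.

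\section{Conclusion}\label{sec:con}

The affinity affects the computational threshold of the DCHSBM through one integer, and the degrees affect it through~\eqref{eq:nalg}. When $r=2$, or when the degrees follow a sufficiently heavy power law, the information-theoretic limit is attained in polynomial time.

The results have limits. In general the upper and lower bounds differ by logarithmic factors and by $\rho^r$. Hardness for all polynomial-time algorithms is conditional, and is proved only for parity. For other affinities we have a lower bound against polynomials. We also keep $K$ and $\Phi$ fixed and take the labels to be independent of the expected degrees, whereas~\cite{deng} allows fixed labels and slowly growing $K$. Finally, our algorithm uses refinement, so it does not settle the performance of the unrefined spectral algorithms of~\cite{deng}.

\appendices

\section{Proof of lemmas and corollaries}

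\subsection{Proof of Lemma~\ref{lem:refine}}

Suppose that no such pair exists, and let $F$ be a marginal~\eqref{eq:marg} with $k=\min\{r,m\}$. Its slices are proportional within each block. Applying this to each argument in turn, by symmetry, gives
\begin{equation}\label{eq:fact}
F(a_1,\dots,a_k)=h(a_1)\cdots h(a_k)\,\bar F\big(\Pi(a_1),\dots,\Pi(a_k)\big)
\end{equation}
with positive $h$ and $\bar F$. Sum against $\pi$ over $a_2,\dots,a_k$ in fixed blocks. This shows that one coordinate of $\mu_a^\Pi$ equals $h(a)$ times a positive function of $\Pi(a)$. Since $\mu_a^\Pi$ is constant on blocks, so is $h$. Hence $\Pi$ is $r$-stable.

\subsection{Proof of Lemma~\ref{lem:ladder}}

Put $\ell=1+\log n\geqslant\sum_{i\leqslant n}1/i$.

(i) Suppose first that $Np_{\bar s}\geqslant\log^{j+1}n$. The nodes $i$ with $1/(4p_1)<i\leqslant\bar s$ have mass at least $1/4$. Since $p_i=x_i/i$, one of them, $s$, has $x_s\geqslant1/(4\ell)$. This $s$ works.

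Otherwise, the nodes $i\geqslant\bar s$ have mass at least $1/2$, and their weights lie in $O(\log\log n)$ dyadic intervals. The last node $s$ in the interval of greatest mass has $x_s\geqslant c/\log\log n$. Then $Np_nx_s^j\to\infty$ and $s=x_s/p_s\geqslant Nx_s/\log^{j+1}n\to\infty$.

For $r=2$, take $j=1$ and the ladder consisting of $s$ alone.

(ii) Let $L=\lceil\log n\rceil$ and $A=N/\Nalg$. Since $x_s=y_s/p_s$,
\begin{equation}\label{eq:mono}
s\geqslant s'\text{ and }y_s\geqslant y_{s'}\quad\Longrightarrow\quad x_s\geqslant x_{s'}.
\end{equation}
Let $s_0$ maximize $y_s$ over $s\geqslant L$. For $i<L$ we have $y_i\leqslant\rho^2y_L\leqslant\rho^2y_{s_0}$ and $x_i\leqslant\rho x_L\leqslant\rho x_{s_0}$. Therefore
\[
R_0^2=\sum_iy_i/i\leqslant\rho^2\ell y_{s_0}\leqslant(\rho\ell x_{s_0})^2.
\]
As $\Nalg\geqslant R_0^{-r}$, we obtain $Ny_{s_0}^{r/2}\geqslant A\rho^{-r}\ell^{-r/2}$.

Given $s_t$, let $j$ be the least index in $[L,\bar s]$ with $x_j\geqslant2x_{s_t}$. If there is none, stop and put $T=t$. Otherwise let $s_{t+1}$ maximize $y_s$ over $s\geqslant j$. By~\eqref{eq:mono}, $x_{s_{t+1}}\geqslant2x_{s_t}$. Since $p_n\geqslant n^{-O(1)}$, it follows that $T=O(\log n)$. Every $i<j$ has $x_i\leqslant2\rho x_{s_t}$, so
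\[
H_{j-1}+R_{j-1}\leqslant2\rho\ell x_{s_t}+R_0\leqslant3\rho\ell x_{s_t},\qquad R_{j-1}^2\leqslant\ell y_{s_{t+1}}.
\]
The term $s=j-1$ of~\eqref{eq:nalg} now gives $Nx_{s_t}^{r-2}y_{s_{t+1}}\geqslant A\ell^{-1}(3\rho\ell)^{2-r}$.

At the end, $x_i\leqslant2\rho x_{s_T}$ for all $i\leqslant\bar s$, so $1/2<H_{\bar s}\leqslant2\rho\ell x_{s_T}$. We always have $H_s+R_s\leqslant1$, and hence $p_{\bar s}\geqslant R_{\bar s-1}^2\geqslant1/\Nalg$. Thus $Np_{\bar s}x_{s_T}^{r-1}\geqslant A(4\rho\ell)^{1-r}$. The margin is at least $\min\{L,cA\rho^{-r}\ell^{-r-4}\}$, which tends to infinity.

\subsection{Proof of Corollary~\ref{cor:pl}}

Put $\alpha=1/(\beta-1)$. Then $p_i=(1+o(1))(1-\alpha)n^{\alpha-1}i^{-\alpha}$, $\rho=O(\log n)$, and $\bar s/n$ tends to a limit in $(0,1)$. For each fixed $\delta\in(0,1)$, the sum in~\eqref{eq:nit} lies between $\delta n\exp(-D\Nit p_n(1-\delta)^{-\alpha})$ and $n\exp(-D\Nit p_n)$. So $D\Nit p_n=(1+o(1))\log n$.

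If $\alpha\leqslant1/2$, then $R_s=n^{-1/2+o(1)}$ for all $s<\bar s$. As $R_0^{-r}\leqslant\Nalg\leqslant\max_{s<\bar s}R_s^{-r}$, we get $\Nalg=n^{r/2+o(1)}$. If $\alpha>1/2$, then $H_s+R_s=\Theta(((s+1)/n)^{1-\alpha})$ and $R_s^2=\Theta((H_s+R_s)^2/(s+1))$. The term $s$ of~\eqref{eq:nalg} has order $(s+1)(n/(s+1))^{r(1-\alpha)}$, so $\Nalg=\Theta(n^{\max\{1,r(1-\alpha)\}})$. This proves the formulas, and (ii) follows from the theorems.

For (i), we have $\chi=1-r(1-\alpha)>0$. Take $T=\lfloor\log_2(n/\log n)\rfloor$ and $s_t=\lceil2^{t-T}n\rceil$. Since $x_s=\Theta((s/n)^{1-\alpha})$ and $y_s=x_s^2/s$,
\[
Ny_{s_0}^{r/2}\geqslant n^{\chi-o(1)},\qquad Nx_{s_{t-1}}^{r-2}y_{s_t}\geqslant c\,2^{\chi(T-t)}\log n,\qquad Np_{\bar s}x_n^{r-1}\geqslant c\log n.
\]
Hence $\omega\geqslant c\log n$, and Theorem~\ref{thm:main} applies.

\subsection{Proof of Corollary~\ref{cor:two}}

For $s\leqslant n^\sigma/2$ we have $R_s^2=\Theta(n^{-\sigma-2\gamma})$. The corresponding terms of~\eqref{eq:nalg} are $O(n^{r(\sigma+2\gamma)/2})$, and $s=0$ attains this order. For $n^\sigma/2<s<\bar s$ we have $H_s\geqslant cn^{-\gamma}$ and $R_s^2\geqslant c/n$. These terms are $O(n^{1+(r-2)\gamma})$, and $s=\lceil n^\sigma\rceil$ attains this order because $\gamma<1/2$.

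\section{Proof of Lemma~\ref{lem:vote} and Theorem~\ref{thm:climb}}

We begin with a clustering rule that tolerates outliers.

\begin{lemma}\label{lem:clu}
Suppose that weighted points in a normed space are divided into classes, each of weight more than $2\xi$, whose centers are more than $12\sigma$ apart. Call a point good if it is within $\sigma$ of the center of its class. If the other points have total weight at most $\xi$, then a polynomial-time rule, given $\sigma$ and $\xi$, finds the number of classes and classifies every good point correctly.
\end{lemma}

\emph{Proof}: Call a point dense if the closed ball of radius $2\sigma$ around it has weight more than $\xi$. Good points are dense, and each dense point is within $3\sigma$ of a center. A maximal set of dense points at mutual distances greater than $6\sigma$ therefore has exactly one member near each center. Assign each point to the nearest member. A good point is within $4\sigma$ of the correct member and more than $8\sigma$ from the others. $\hfill\blacksquare$

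\emph{Proof of Lemma~\ref{lem:vote}}: Normalize all vectors indexed by $\mathcal Z$ to sum to one. By compactness there are $\sigma,\delta>0$ with two properties. For each $G\in\mathcal G$, the normalized slices of different classes are more than $12\sigma$ apart. Replacing $G$ by $G'$ within distance $\delta$ moves each of them by at most $\sigma/2$.

Let $U$ be the set of nodes with total count at least $\sqrt\nu$. Each $i\leqslant s$ lies in $U$ with probability $1-O(1/\nu)$. Given its total, the count vector of a node in $U$ is multinomial. By Chebyshev's inequality, its normalization is within $\sigma/2$ of its mean with probability $1-O(\nu^{-1/2})$. By Markov's inequality, w.h.p.\ the exceptional nodes of both kinds have mass $o(1)$. By~\eqref{eq:bal}, each community then has mass at least $c$ in $U$. Apply Lemma~\ref{lem:clu} with weights $\hat p_i$ and a small constant $\xi$. $\hfill\blacksquare$

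The next lemma performs one step along a ladder. It loses no logarithmic factor, which is what allows the sharp constant in Corollary~\ref{cor:pl}.

\begin{lemma}\label{lem:ten}
Fix $j\geqslant2$, a constant $C_2$, and a set $\mathcal G$ of functions on $[K]^j\times\mathcal Z$ that separates $\sim$. There is $\delta>0$ such that the following holds for every fixed $\xi>0$. Let $S$ be a set of $s$ nodes with at least $s/C_2$ in each community. Let $u_i\in[1/C_2,C_2]$, and let $G'$ be within distance $\delta$ of $\mathcal G$. Suppose that we observe independent Poisson counts on $S^j\times\mathcal Z$ with means
\[
\Lambda s^{-j}u_{i_1}\cdots u_{i_j}G'(g_{i_1},\dots,g_{i_j},\zeta),
\]
where $\Lambda$ is known and $u,G'$ are not.
\begin{itemize}
\item[(i)] If $\nu=\Lambda s^{-j/2}\geqslant1$, the $\sim$-classes of $S$ can be found with at most $\xi s$ errors, with probability $1-O(\nu^{-1/2})$, in time polynomial in $s$ and $\Lambda$.
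\item[(ii)] With unrestricted running time, the same holds for $\nu=\Lambda/s\geqslant1$.
\end{itemize}
\end{lemma}

\emph{Proof}: (i) Put $j_1=\lfloor j/2\rfloor$. Give each observation two independent uniform marks, one in $\{1,2\}$ and one in $[\lceil\nu\rceil]$. The first mark divides the data into two matrices $Y_1,Y_2$. Rows are indexed by the first $j_1$ nodes. Columns are indexed by the other nodes, the tag and the second mark. There are $I=s^{j_1}$ rows and $J=s^{j-j_1}|\mathcal Z|\lceil\nu\rceil$ columns. All entries are independent, and both matrices have the same mean $P$, whose entries are $\Theta(\Lambda/(IJ))$. Define
\[
W=I^2J\Lambda^{-2}\,Y_1Y_2^T,\qquad Q=\E W=I^2J\Lambda^{-2}\,PP^T.
\]
The matrix $Q$ is positive semidefinite, with entries in an interval $[c,C_3]$.

The product $Y_1Y_2^T$ is a sum of $J$ independent matrices, one for each column. A column sum of $Y_1$ or $Y_2$ is Poisson, with second moment $O(\Lambda/J+\Lambda^2/J^2)$. Symmetrize the sum with random signs, and apply the sub-Gaussian maximal inequality over the $4^I$ pairs of sign vectors. This gives
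\[
\E\|W-Q\|_{\infty\to1}\leqslant C\frac{I^2J}{\Lambda^2}\sqrt{IJ}\Big(\frac\Lambda J+\frac{\Lambda^2}{J^2}\Big)=CI^2\Big(\frac{\sqrt{IJ}}\Lambda+\sqrt{\frac IJ}\Big)\leqslant CI^2\nu^{-1/2}.
\]
Let $\hat Q$ be the Frobenius projection of $W$ onto the convex set of positive semidefinite matrices with diagonal at most $C_3$. It can be computed to inverse polynomial accuracy in polynomial time. Grothendieck's inequality gives $|\langle W-Q,X\rangle|\leqslant2C_3\|W-Q\|_{\infty\to1}$ for every $X$ in this set. Since $Q$ belongs to the set,
\[
\E\|\hat Q-Q\|_F^2\leqslant\E\langle W-Q,\hat Q-Q\rangle\leqslant CI^2\nu^{-1/2}.
\]
Let $Q_i$ and $\hat Q_i$ consist of the rows whose first node is $i$. Let a star denote division by the Frobenius norm, with $0^*=0$. We have $\|Q_i\|_F^2=\Theta(I^2/s)$ and $\|\hat Q_i^*-Q_i^*\|_F\leqslant2\|\hat Q_i-Q_i\|_F/\|Q_i\|_F$. Hence
\begin{equation}\label{eq:rows}
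\E\sum_{i\in S}\|\hat Q_i^*-Q_i^*\|_F^2\leqslant Cs\nu^{-1/2}.
\end{equation}

It remains to check that the $Q_i^*$ are separated. Put $w_a=s^{-1}\sum_{i\in S\cap V_a}u_i^2\in[C_2^{-3},C_2^2]$. Let $\bar P$ be the $K^{j_1}\times K^{j-j_1}|\mathcal Z|$ matrix with entries $G'(a_1,\dots,a_j,\zeta)\prod_l\sqrt{w_{a_l}}$. The $K$ vectors $(u_i\mathbbm1_{\{g_i=a\}}/\sqrt{sw_a})_{i\in S}$ are orthonormal. So $Q_i^*$ is the image of $(\bar P_{g_i}\bar P^T)^*$ under an isometry that depends on neither $i$ nor $G'$. Here $\bar P_a$ consists of the rows with $a_1=a$.

The rows of $\bar P_a-\lambda\bar P_b$ lie in the row space of $\bar P$. Thus $(\bar P_a-\lambda\bar P_b)\bar P^T=0$ exactly when $\bar P_a=\lambda\bar P_b$. For $G'\in\mathcal G$, it follows that $Q_i^*=Q_{i'}^*$ exactly when $g_i\sim g_{i'}$. Since $\mathcal G$ and the range of $w$ are compact, the distinct values are more than $12\sigma$ apart for a constant $\sigma>0$. For small $\delta$, perturbing $G'$ by $\delta$ moves each of them by at most $\sigma/2$.

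We may assume that $\xi<1/(2C_2)$. By~\eqref{eq:rows} and Markov's inequality, with probability $1-O(\nu^{-1/2})$ at most $\xi s$ of the points $\hat Q_i^*$ are farther than $\sigma/2$ from $Q_i^*$. Lemma~\ref{lem:clu} with weights $1/s$ finishes the proof.

(ii) Now let $W$ be the array of counts multiplied by $s^j/\Lambda$, and let $Q=\E W$. For each tag, $Q(\cdot,\zeta)$ is a sum of $K^j$ bounded product tensors. It therefore lies in a constant multiple of the convex hull of the tensors $v_1\otimes\dots\otimes v_j$ with $v_l\in\{\pm1\}^s$. Project each $W(\cdot,\zeta)$ onto this set to obtain $\hat Q$. Bernstein's inequality for Poisson sums and a union bound over the $2^{js}$ sign choices give
\[
\E\|\hat Q-Q\|_F^2\leqslant C\sum_\zeta\E\max_{v}\big\langle(W-Q)(\cdot,\zeta),v_1\otimes\dots\otimes v_j\big\rangle\leqslant C\frac{s^j}\Lambda(\sqrt{s\Lambda}+s)\leqslant Cs^j\nu^{-1/2}.
\]
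So~\eqref{eq:rows} holds for the slices with first node $i$. Their normalized means are isometric images of the $\bar P_a^*$, and we conclude as before. $\hfill\blacksquare$

\emph{\textbf{Proof of Theorem~\ref{thm:climb}}}: \emph{Choosing the ladder.} Let $\hat p_{(1)}\geqslant\dots\geqslant\hat p_{(n)}$ be the sorted estimates. By~\eqref{eq:deg}, $\hat p_{(s)}/p_s\in[1/C_1,C_1]$. Let $\hat s$ be the least index with $\sum_{i\leqslant\hat s}\hat p_{(i)}>1/(2C_1)$. Then $\hat s\leqslant\bar s$ and $H_{\hat s}>1/(2C_1^2)$. Maximize~\eqref{eq:margin} with $\hat N,\hat p_{(s)},\hat s$ in place of $N,p_s,\bar s$. For each $T$ this is a bottleneck path problem, so it takes polynomial time. We obtain a ladder $s_0,\dots,s_T$ with estimated margin $\hat\omega\geqslant c\omega$. We take $L_n=\sqrt\omega$ in~\eqref{eq:bal}, so that every $s_t$ is at least $L_n$.

\emph{Choosing the node sets.} For $s=s_t$, let $n_l$ be the number of nodes with $\hat p_i\geqslant C_1^{-2l}\hat p_{(s)}$. Take the first $l\geqslant0$ with $n_{l+1}\leqslant C_1^4n_l$. Put $\tau_t=C_1^{-2l-2}\hat p_{(s)}$ and $S_t=\{i:\hat p_i\geqslant\tau_t\}$. Since $n_l\geqslant C_1^{4l}s$,
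\begin{equation}\label{eq:sets}
|S_t|\tau_t\geqslant c\,s\hat p_{(s)},\qquad|S_t|\tau_t^2\geqslant c\,s\hat p_{(s)}^2.
\end{equation}
The set $S_t$ contains the initial segment $\{i:p_i\geqslant C_1\tau_t\}$, whose length is at least $n_l\geqslant\max\{s,|S_t|/C_1^4\}$. By~\eqref{eq:bal}, each community makes up a constant fraction of $S_t$.

To \emph{restrict} a position to $S_t$ means to discard the tuple unless the node $i$ in that position lies in $S_t$, and then to keep it with probability $\tau_t/\hat p_i$. In the Poisson means, this replaces $p_i$ by $\tau_tu_i$, where $u_i=p_i/\hat p_i\in[1/C_1,C_1]$. When applying Lemma~\ref{lem:ten}, we absorb the bounded unknown ratio $N/\hat N$ into the $u_i$.

\emph{Separating families.} For $1\leqslant j\leqslant k$, a vector $w\in[c,C]^K$, and classes $B_{j+1},\dots,B_k$ of $\sim_F$, define
\[
G_w(a_1,\dots,a_j;B_{j+1},\dots,B_k)=\sum_{b_{j+1}\in B_{j+1}}\cdots\sum_{b_k\in B_k}F(a_1,\dots,a_j,b_{j+1},\dots,b_k)\prod_{l>j}w_{b_l}.
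\]
The factorization~\eqref{eq:fact} holds with $\Pi$ the partition into $\sim_F$-classes, and no two slices of $\bar F$ are then proportional. The function $G_w$ equals $\bar F$ times a positive factor for each argument. So for each $j$ the compact family $\{G_w\}$ separates $\sim_F$. Let $\delta$ be small enough for Lemmas~\ref{lem:vote} and~\ref{lem:ten} to apply to these families.

\emph{Moving along the ladder.} Split the sample, giving a fraction $1/(4(T+1-t)^2)$ to step $t$ for $0\leqslant t\leqslant T$. These fractions sum to less than $1/2$. Reserve two further quarters. We show that step $t$ classifies $S_t$ with at most $\xi|S_t|$ errors, where $\xi$ is a small constant.

In step $0$, restrict all $k$ positions to $S_0$. By~\eqref{eq:sets} and $k\leqslant r$, Lemma~\ref{lem:ten}(i) applies with $j=k$ and
\[
\nu\geqslant cN(|S_0|\tau_0^2)^{k/2}(T+1)^{-2}\geqslant c\hat\omega(T+1)^3.
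\]

In step $t\geqslant1$, restrict the first two positions to $S_t$ and the others to $S_{t-1}$. Replace the latter entries by their estimated classes, which form the tag. The means have the form required by Lemma~\ref{lem:ten} with $j=2$. The function $G'$ is within $C\xi+o(1)$ of $G_w$, where $w_b=|S_{t-1}|^{-1}\sum_{i\in S_{t-1}\cap V_b}u_i$. The constant $C$ does not depend on $t$ or $\xi$, and we fix $\xi$ so that $C\xi<\delta/2$. The lemma applies with
\[
\nu\geqslant cN|S_t|\tau_t^2(|S_{t-1}|\tau_{t-1})^{k-2}(T+1-t)^{-2}\geqslant c\hat\omega(T+1-t)^3.
\]
It returns the same error fraction $\xi$, so errors do not accumulate. The probability that some step fails is at most $C\hat\omega^{-1/2}\sum_{l\geqslant1}l^{-3/2}=o(1)$.

\emph{Reaching all nodes.} In the first reserved quarter, restrict positions $2,\dots,k$ to $S_T$ and replace them by their estimated classes. Lemma~\ref{lem:vote} applies with $s=\hat s$, $\Lambda=\Theta(N(|S_T|\tau_T)^{k-1})$ and $\nu=c\hat\omega$. It gives a set $U$, classified up to mass $o(1)$, with $p(U\cap V_b)\geqslant c$ for all $b$. In the second quarter, keep the tuples whose positions $2,\dots,k$ lie in $U$, and replace these by their estimated classes. Lemma~\ref{lem:vote} applies again, with $w_b=p(U\cap V_b)$, $s=n$, $\Lambda=\Theta(N)$ and $\nu=c\log n$. This classifies all but $o(1)$ of the mass. Any nodes left out are assigned arbitrarily.

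\emph{Unrestricted time.} Consider only ladders with $T=0$, and replace $Ny_{s_0}^{r/2}$ in~\eqref{eq:margin} by $Ny_{s_0}x_{s_0}^{r-2}=Np_{s_0}x_{s_0}^{r-1}$. The best such margin tends to infinity, by Lemma~\ref{lem:ladder}(i) with $j=r-1$. Use it in place of $\omega$. In step $0$ apply Lemma~\ref{lem:ten}(ii), for which $\nu\geqslant cN|S_0|\tau_0^2(|S_0|\tau_0)^{k-2}\to\infty$. The rest is unchanged. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:ld}}

We need a Poisson form of the bound of Schramm and Wein~\cite{sw}. Write $\kappa$ for the joint cumulant.

\begin{lemma}\label{lem:cum}
Let $X_0$ and a finite family $X=(X_e)$ be bounded random variables, with $X_e\geqslant0$. Given them, let the $Y_e$ be independent Poisson variables with means $\lambda_e(1+X_e)$, where $\lambda_e>0$. Every polynomial $f$ of degree at most $\Delta$ satisfies
\[
\E(f(Y)-X_0)^2\geqslant\mathrm{Var}(X_0)-\sum_{k=1}^\Delta\frac1{k!}\sum_{e_1,\dots,e_k}\lambda_{e_1}\cdots\lambda_{e_k}\,\kappa(X_0,X_{e_1},\dots,X_{e_k})^2.
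\]
\end{lemma}

\emph{Proof}: Let $\Gamma(v)$ be the mean of $f$ under independent Poisson variables with means $\lambda_e(1+v_e)$. It is a polynomial of degree at most $\Delta$. For a multi-index $\alpha$, put $d_\alpha=\E\,\partial^\alpha\Gamma(X)$, and let $\kappa_\alpha$ be the cumulant of $X_0$ with $\alpha_e$ copies of each $X_e$. The definition of cumulants gives the power series identity
\[
\E[X_0\exp(t\cdot X)]=\E[\exp(t\cdot X)]\sum_\alpha\kappa_\alpha t^\alpha/\alpha!.
\]
Applying $\Gamma(\partial_t)$ at $t=0$ yields $\E[X_0f(Y)]=\E[X_0\Gamma(X)]=\sum_{|\alpha|\leqslant\Delta}\kappa_\alpha d_\alpha/\alpha!$.

Write $Y=Z+Z'$. Here $Z$ has independent Poisson entries with means $\lambda_e$ and is independent of $(X,Z')$, while $Z'$ is conditionally Poisson with means $\lambda_eX_e$. Put $\bar f(Z)=\E[f(Y)\mid Z]$ and $L_v=\prod_e\exp(-\lambda_ev_e)(1+v_e)^{Z_e}$. Then $\E[\bar fL_v]=\E\Gamma(v+X)$ and $\E[L_vL_{v'}]=\exp(\sum_e\lambda_ev_ev'_e)$. So the derivatives $\partial^\alpha L_v|_{v=0}$ are orthogonal, have squared norms $\alpha!\lambda^\alpha$, and have inner products $d_\alpha$ with $\bar f$. The inequalities of Jensen and Bessel give $\E f(Y)^2\geqslant\sum_\alpha d_\alpha^2/(\alpha!\lambda^\alpha)$. By Cauchy--Schwarz,
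\[
(\E[X_0f(Y)])^2\leqslant\E f(Y)^2\sum_{|\alpha|\leqslant\Delta}\kappa_\alpha^2\lambda^\alpha/\alpha!.
\]
Hence $\E(f(Y)-X_0)^2\geqslant\E X_0^2-\sum_{|\alpha|\leqslant\Delta}\kappa_\alpha^2\lambda^\alpha/\alpha!$. The term $\alpha=0$ is $(\E X_0)^2$, and the lemma follows. $\hfill\blacksquare$

\emph{\textbf{Proof of Theorem~\ref{thm:ld}}}: Let $s$ attain the maximum in~\eqref{eq:nalg}. Put $R=R_s$ and $q=H_s+R_s$, so that $R\leqslant q\leqslant1$ and $R^2q^{r-2}=1/\Nalg$. Call the nodes of
\[
\mathcal L=\{i>s:p_i\leqslant4R^2/q\}
\]
light, and the others heavy. The heavy nodes beyond $s$ have mass at most $q/4$. So the total heavy mass is at most $\min\{3/4,2q\}$. For every $t\geqslant2$,
\begin{equation}\label{eq:mom}
\sum_{i\in\mathcal L}p_i^t\leqslant R^2(4R^2/q)^{t-2}\leqslant(4q)^t(R/q)^{2(t-1)}.
\end{equation}

Condition on $\Pi(g_i)$ for all nodes and on $g_i$ for all heavy nodes. The light labels remain independent, each distributed as $\pi$ conditioned on its block. Let $\phi>0$ be the least value of the $\Phi_m$. Apply Lemma~\ref{lem:cum} with $X_0=\mathbbm1_{\{g_u=g_v\}}$, $\lambda_e=\phi Np_e$ and $X_e=\Phi_m(g_e)/\phi-1$. Since $\sum_{u\neq v\in\mathcal L}p_up_v\geqslant1/16-o(1)$, it suffices to prove that $\sum_{k=1}^\Delta A_k=o(1)$, uniformly in the conditioning, where
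\[
A_k=(\phi N)^k\sum_{u\neq v\in\mathcal L}\ \sum_{e_1,\dots,e_k}p_up_vp_{e_1}\cdots p_{e_k}\,\kappa(X_0,X_{e_1},\dots,X_{e_k})^2.
\]

On a product of blocks, with the product of the conditioned laws, take the Hoeffding decomposition $\Phi_m=\sum_{J\subseteq[m]}T_J$. Each $T_J$ is bounded, depends only on the positions in $J$, and has mean zero in each of them. By $(r-1)$-stability and symmetry, $T_J=0$ for $1\leqslant|J|<r$. The decomposition is a pointwise identity, so it also applies to tuples with repeated or heavy nodes. Decompose $X_0$ in the same way, regarding $(u,v)$ as a tuple.

Constants do not affect a cumulant of two or more variables. By multilinearity and Cauchy--Schwarz, we may therefore replace each variable by one nonconstant component, at the cost of a factor $C^k$ in $A_k$. This factor also covers the choice of the sizes of $e_1,\dots,e_k$. Call the positions in the chosen sets $J$ \emph{active}. Their number $h$ satisfies $rk\leqslant h\leqslant M(k+1)$. By the formula for cumulants as sums over set partitions, the cumulant of the components is at most $(C(k+1))^{k+1}$ in absolute value.

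Group the active positions occupied by light nodes according to the node, and let the groups have sizes $t_1,t_2,\dots$. The cumulant vanishes unless both of the following hold.
\begin{itemize}
\item Every $t_l$ is at least $2$. Otherwise a light node is active exactly once, and every product that includes its component has mean zero.
\item $\sum_l(t_l-1)\geqslant k$. Otherwise the groups cannot connect the $k+1$ components, which then split into two independent families.
\end{itemize}

There are at most $(h+1)^h$ ways to declare some active positions heavy and to group the others. Fix an admissible choice and sum $p_up_vp_{e_1}\cdots p_{e_k}$ over the nodes. An inactive position contributes at most $1$, a heavy active position at most $2q$, and a group at most the bound in~\eqref{eq:mom}. The sum is thus at most
\[
(4q)^h(R/q)^{2\sum_l(t_l-1)}\leqslant4^hq^{rk}(R/q)^{2k}=4^h\Nalg^{-k}.
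\]
Consequently
\[
A_k\leqslant(Ck)^{(M+2)(k+1)}(N/\Nalg)^k\leqslant\big(Ck^{2M+4}N/\Nalg\big)^k,
\]
and $\sum_{k=1}^\Delta A_k=o(1)$. Averaging over the conditioning completes the proof. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:xor}}

Keep $s$, $R$ and $q$ from the preceding proof. Choose an even integer $\ell\geqslant2r$ with $\epsilon\ell\geqslant2r+2$, and put $k=r\ell$ and $n=n_0^\ell$. We turn samples of noisy $k$-XOR on $n_0$ variables into a parity hypergraph on $n$ nodes.

The parity model can be generated as follows. Draw \emph{candidate} tuples $e\in[n]^r$ with independent Poisson multiplicities of mean $2Np_e/r$, independently of $g$. Give each candidate the sign $\varepsilon\prod_lg_{i_l}$, with a fresh sign $\varepsilon$ of mean $\vartheta$. Keep the candidates of sign $+1$. The reduction will choose the labels of a set $\mathcal K$ itself and hide the XOR secret in the other labels.

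\emph{Step 1: the known set.} Draw the candidates. Start with $\mathcal K=[s]$. Call a node eligible if it occupies the only position outside $\mathcal K$ of some candidate. While eligible nodes exist, add the smallest one to $\mathcal K$. We claim that w.h.p.
\begin{equation}\label{eq:clos}
p(\mathcal K)\leqslant H_s+q/4\leqslant\min\{3/4,2q\}.
\end{equation}
To see this, stop the process as soon as the added mass exceeds $q/4$. For $i>s$, let $\mathcal K_i$ be the result of the stopped process after all candidates containing $i$ are deleted. This set is independent of the deleted candidates. It has mass at most $H_s+q/4+p_{s+1}\leqslant2q$. The two processes agree until $i$ is added. So if $i$ is added, some candidate has one entry $i$ and all other entries in $\mathcal K_i$. This has probability at most $2Np_i(2q)^{r-1}$. The expected added mass is therefore at most
\[
2^rNq^{r-1}R^2\leqslant2^rn^{-\epsilon}q.
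\]
Markov's inequality proves~\eqref{eq:clos}. The reduction aborts if~\eqref{eq:clos} fails.

The final set $\mathcal K$ is the smallest set containing $[s]$ such that no candidate has exactly one position outside it. The event $\mathcal K=U$ thus depends only on the candidates with at most one position outside $U$. Conditionally on $\mathcal K$ and those candidates, the candidates with at least two positions outside $\mathcal K$ have their original Poisson law. We discard them and regenerate them in Step 3.

\emph{Step 2: the labels.} Divide the nodes outside $\mathcal K$ into $O(\log n)$ classes, within each of which the weights differ by a factor of at most $2$. For a class $V$, let $k_V$ be the largest even integer with $n_0^{k_V}\leqslant|V|$, so that $0\leqslant k_V\leqslant\ell$. Assign words in $[n_0]^{k_V}$ to the nodes of $V$ as evenly as possible. Every word is used, by at most $n_0^2$ nodes. Each node of $V$ has weight at most $2R/\sqrt{|V|}$. Hence the nodes of $V$ with a given word have mass at most
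\begin{equation}\label{eq:fib}
2Rn_0^{2-k_V/2}.
\end{equation}
Treat $\mathcal K$ as one more class, all of whose nodes have the empty word.

Draw independent uniform signs $\sigma_i$. If node $i$ has the word $(j_1,\dots,j_d)$, define $g_i=\sigma_iz_{j_1}\cdots z_{j_d}$. Whatever $z$ and $\mathcal K$ are, the labels are independent and uniform. The reduction knows them on $\mathcal K$, so it can sign the candidates inside $\mathcal K$.

\emph{Step 3: the remaining candidates.} Fix a sequence of $r$ classes, at least two of whose terms differ from $\mathcal K$. A tuple from these classes determines a concatenated word of even length $k'\leqslant k$. By~\eqref{eq:clos}, \eqref{eq:fib} and $R\leqslant q$, the candidates with a given word have total intensity at most
\begin{equation}\label{eq:int}
2^rNR^2q^{r-2}n_0^{2r-k'/2}\leqslant2^rn^{-\epsilon}n_0^{2r-k'/2}\leqslant2^rn_0^{-2-k'/2}.
\end{equation}

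Take a fresh batch of XOR samples whose size is Poisson with mean $2^rn_0^{k/2-2}$. Keep the samples whose last $k-k'$ indices are equal in consecutive pairs, and delete those indices. This does not change the product of the secret bits. Each word of length $k'$ now occurs an independent Poisson number of times, with mean
\[
2^rn_0^{k/2-2}\cdot n_0^{-k}\cdot n_0^{(k-k')/2}=2^rn_0^{-2-k'/2}.
\]
By~\eqref{eq:int}, we can thin the samples of each word to exactly the intensity of the candidates with that word. For each surviving sample, choose a tuple $e$ from the fixed classes with that word, with probability proportional to $p_e$. Multiply the sign of the sample by $\prod_l\sigma_{i_l}$. The result is $\varepsilon\prod_lg_{i_l}$, as required.

Do this for all $O(\log^rn)$ sequences of classes. W.h.p.\ at most $n_0^{k/2-1}$ samples are used. Keep the candidates of sign $+1$. The joint law of the labels and the hypergraph is then within $o(1)$ of the parity model in total variation.

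\emph{Step 4: reading the secret.} The assumed algorithm returns $\pm g$ w.h.p. The nodes outside $\mathcal K$ have mass at least $1/4$, and their squared weights sum to at most $R^2$. By Cauchy--Schwarz there are at least $1/(16R^2)$ of them. Since $R^{-r}\geqslant\Nalg\geqslant N\geqslant n$, this is at least $n^{2/r}/16\geqslant n_0^4/16$. Some class $V$ therefore has $k_V\geqslant2$. For each $j\in[n_0]$ take a node $i\in V$ with the word $(j,1,\dots,1)$. Then $\sigma_ig_i=z_jz_1$, and these products give $\pm z$. $\hfill\blacksquare$

\end{document}
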